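\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Gluon, One Step at a Time\\
(Short Convergence Proofs for Layer-wise LMO-based Optimizers)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riabinin, Shulgin, Gruntkowska and Richt\'arik gave two main convergence
theorems, one deterministic and one stochastic, for \alg{Gluon}, a layer-wise
optimizer that includes \alg{Muon} and unconstrained \alg{Scion}. We give
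short, self-contained proofs. The deterministic theorem follows, with its exact
constants, by comparing the adaptive radii with fixed ones. For the stochastic
theorem, an induction bounds the momentum error by the \emph{current} gradient
norm. This removes the unrolled recursion, the double sums and both imported
summation lemmas, and it improves the constants. We obtain the stated stochastic
bound for inner-product norms. For general norms the noise term carries a
norm-equivalence factor. A short example shows that the original statement is
false without this factor, and that for \alg{Muon} our factor is optimal up to
logarithms.
\end{abstract}

\section{Introduction}

\alg{Muon} \cite{jordan} and \alg{Scion} \cite{pethick} update each layer of a
neural network by calling a linear minimization oracle (LMO) on a norm ball.
Riabinin et al.\ \cite{gluon} study this scheme under the name \alg{Gluon}
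(Algorithm~\ref{alg:gluon}), letting the smoothness constant of a layer grow
with its gradient. Their Theorem~1 treats exact gradients and adaptive radii.
Their Theorem~2 treats stochastic gradients, with radii and momentum that do not
depend on the number of iterations.\footnote{All references to \cite{gluon},
including the correction in Section~\ref{sec:stoch}, concern the arXiv version
of May 2025. We make no claim about the later conference version.} We show that
both results come from an inequality about a single iteration, summed once.

The problem is
\[
\min_{X\in\cS}\ \bigl\{f(X):=\E_{\xi\sim\mathcal D}[f_\xi(X)]\bigr\},
\qquad \cS=\cS_1\times\dots\times\cS_p,\qquad \cS_i=\R^{m_i\times n_i},
\]
where $f$ and $f_\xi$ are continuously differentiable and
$\Delta^0:=f(X^0)-\inf f<\infty$. Layer $i$ has the trace inner product and an
arbitrary norm $\|\cdot\|_{(i)}$, with dual $\|\cdot\|_{(i)\star}$. We write
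$\nabla_i f$ for the $i$th block of the gradient.

\begin{algorithm}[ht]
\caption{\alg{Gluon} \cite{gluon}}\label{alg:gluon}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0\in\cS$; radii $t_i^k\ge0$; momentum factors
$\beta^k\in[0,1)$ with $\beta^0=0$
\For{$k=0,\dots,K-1$}
  \State Draw $\xi^k\sim\mathcal D$ independently of the past
  \For{$i=1,\dots,p$}
    \State $M_i^k=\beta^kM_i^{k-1}+(1-\beta^k)\nabla_if_{\xi^k}(X^k)$
    \State $X_i^{k+1}\in\argmin\bigl\{\langle M_i^k,X_i\rangle:
            \|X_i-X_i^k\|_{(i)}\le t_i^k\bigr\}$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Ties in the LMO may be broken by any measurable rule. \emph{Deterministic}
\alg{Gluon} uses $M_i^k=\nabla_if(X^k)$.

\section{Existing proofs vs.\ a one-step proof}

We work under the smoothness condition of \cite{gluon}, a layer-wise form of the
condition of Zhang et al.\ \cite{zhang}.

\begin{assumption}[Layer-wise $(L^0,L^1)$-smoothness]\label{as:smooth}
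There are $L_i^0,L_i^1\ge0$ such that, for every layer $i$ and all $X,Y\in\cS$,
\[
\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}
\le\bigl(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\bigr)\|X_i-Y_i\|_{(i)}.
\]
\end{assumption}

Denote the gradient norm, the local smoothness constant and the momentum error
by
\[
g_i^k:=\|\nabla_if(X^k)\|_{(i)\star},\qquad
\ell_i^k:=L_i^0+L_i^1g_i^k,\qquad
e_i^k:=\|M_i^k-\nabla_if(X^k)\|_{(i)\star}.
\]

\subsection{Combining the layers}

With exact gradients, the proof in \cite{gluon} substitutes the optimal radii
into a descent inequality and finds a decrease of
$\sum_i(g_i^k)^2/(2\ell_i^k)$. The single-layer Euclidean rate is due to Vankov
et al.\ \cite{vankov}. Since this decrease is nonlinear in the gradient norms,
the layers are combined by a weighted Cauchy--Schwarz lemma, and an auxiliary
function is then inverted. This is done separately for two stationarity
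criteria.

We use only that the optimal radius does at least as well as any fixed radius.
For fixed radii the decrease is \emph{affine} in the gradient norms, so the
layers can be added directly. The device is the familiar identity
$g^2/(2\ell)=\max_t\,(tg-\ell t^2/2)$. The saving here is modest, as the original
argument is not long.

\subsection{Controlling the momentum}

Most of the work in \cite{gluon} is in the stochastic proof, which follows
H\"ubler et al.\ \cite{hubler}. It unrolls the momentum recursion and bounds
$\E e_i^k$ by a weighted sum of \emph{all earlier} gradient norms. Summing over
$k$ gives double sums of products of the $\beta^k$. These are handled by an
exchange of summation and by three estimates quoted from
\cite[Lemmas 10 and 11]{hubler}.

The later treatments of varying schedules that we know use similar tools. Sadiev
et al.\ \cite{sadiev} quote a sum--product estimate from \cite{hubler}, and
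Chayti and Jaggi \cite{chayti} unroll the recursion. With constant parameters
tuned to the horizon or the accuracy, as in \cite{cutkosky,kovalev,peng,lin},
the sums become geometric, but such results do not cover the schedule of
\cite{gluon}.

We keep two ideas of Cutkosky and Mehta \cite{cutkosky}: the descent inequality
for a normalized step along an inexact gradient (see \cite{pethick,kovalev} for
general norms), and the splitting of the momentum error into noise and drift.
Bounding that error by induction is known in the $L$-smooth case
\cite{mokhtari,pethick}. Crawshaw et al.\ \cite{crawshaw} compare recent
gradients with the current one under generalized smoothness, for constant
parameters. What we add is an induction hypothesis suited to
Assumption~\ref{as:smooth} and the varying schedule: on every sample path, the
drift is at most $2t_i(k+1)^{-1/4}\ell_i^k$, where $t_i$ is the initial radius.
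The hypothesis propagates because $\ell_i^k$ can change only as fast as the
gradient does, and the change in the gradient already appears in the recursion.

\section{Contributions}

\noindent$\diamond$ \textbf{The deterministic theorem by one comparison.}
Theorem~\ref{thm:det} allows arbitrary layer weights. It contains Theorem~1 of
\cite{gluon} and its unweighted companion, with identical iteration counts.

\medskip\noindent$\diamond$ \textbf{The stochastic theorem by one induction.}
Theorem~\ref{thm:stoch} needs no quoted result. The summation lemmas are
replaced by the inequality $(\sqrt{k+1}-1)(\sqrt k+1)\le k$.
Table~\ref{tab:compare} compares the proofs.

\medskip\noindent$\diamond$ \textbf{A necessary correction.}
Proposition~\ref{prop:lower} shows that the stochastic bound must depend on the
geometry of the norms. The convergence proofs do not use this example.

\begin{table}[ht]
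\centering\small
\caption{The two stochastic proofs. The last two rows refer to the bound for
$t_i=1/(12L_i^1)$ and inner-product norms, without the common factor $K^{-1/4}$.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \cite[Appendix D.2]{gluon} & Appendix~\ref{app:stoch} here\\
\midrule
Bound on $\E e_i^k$ involves & $g_i^1,\dots,g_i^k$ & $g_i^k$ only\\
$L^1$ terms are absorbed & after exchanging sums & within iteration $k$\\
Quoted sum--product estimates & three & none\\
Coefficient of $\sigma/(6L_i^1)$ & $7+2\sqrt2\,e\log K$ & $2+2\log K$\\
Coefficient of $L_i^0/(12L_i^1)^2$ & $87+28\log K$ & $9+9\log K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main theory and results}

\subsection{Examples of norms}\label{sec:norms}

For each layer, fix a norm $|\cdot|_i$ induced by some inner product, and a
number $\kappa_i$, such that
\begin{equation}\label{eq:kappa}
|Z|_i\le\|Z\|_{(i)\star}\le\kappa_i|Z|_i\qquad\text{for all }Z\in\cS_i.
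\end{equation}
This is always possible in finite dimensions. It matters only for the noise.

If $\|\cdot\|_{(i)}$ is itself an inner-product norm, as in normalized
\alg{SGD}, we take $\kappa_i=1$. For a multiple of the spectral norm, as in
\alg{Muon} and the hidden layers of \alg{Scion}, we take
$\kappa_i=\sqrt{\min\{m_i,n_i\}}$. For a multiple of the largest-entry norm,
which gives sign updates, we take $\kappa_i=\sqrt{m_in_i}$. In the last two
cases $|\cdot|_i$ is a multiple of the Frobenius norm.

\subsection{Convergence results}

\begin{theorem}\label{thm:det}
Suppose Assumption~\ref{as:smooth} holds with $L_i^0+L_i^1>0$ for all $i$, and
run deterministic \alg{Gluon} with $t_i^k=g_i^k/\ell_i^k$, where $0/0:=0$. For
weights $w_1,\dots,w_p>0$, put $A:=\sum_iw_i^2L_i^0$ and $B:=\max_iw_iL_i^1$.
Then, for $\varepsilon>0$ and every positive integer $K$,
\[
K\ge\frac{2\Delta^0A}{\varepsilon^2}+\frac{2\Delta^0B}{\varepsilon}
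\quad\Longrightarrow\quad
\min_{0\le k<K}\sum_{i=1}^pw_ig_i^k\le\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:det}.

\paragraph{Recovering the original rates.}
When all $L_i^1>0$, let $H:=(\frac1p\sum_j1/L_j^1)^{-1}$ and take $w_i=H/L_i^1$.
The iteration count becomes
\[
K=\left\lceil\frac{2\Delta^0H^2\sum_iL_i^0/(L_i^1)^2}{\varepsilon^2}
+\frac{2\Delta^0H}{\varepsilon}\right\rceil,
\]
which is exactly Theorem~1 of \cite{gluon}. Taking $w_i=1$ gives
$A=\sum_iL_i^0$ and $B=\max_iL_i^1$, which is the other bound in
\cite[Appendix C.2]{gluon}.

\subsection{Stochastic case}\label{sec:stoch}

The noise model is also that of \cite{gluon}.

\begin{assumption}\label{as:noise}
There is $\sigma\ge0$ such that, for every layer $i$ and every $X\in\cS$,
\[
\E_\xi[\nabla_if_\xi(X)]=\nabla_if(X),\qquad
\E_\xi\|\nabla_if_\xi(X)-\nabla_if(X)\|_{(i)\star}^2\le\sigma^2 .
\]
\end{assumption}

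\begin{theorem}\label{thm:stoch}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Run \alg{Gluon}
with
\begin{equation}\label{eq:schedule}
\beta^k=1-(k+1)^{-1/2},\qquad t_i^k=t_i(k+1)^{-3/4},
\end{equation}
where $t_i>0$ and $\theta:=\frac92\max_it_iL_i^1<1$. Then, for every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^pt_i\,\E g_i^k
\le\frac{\Delta^0+C(1+\log K)}{(1-\theta)K^{1/4}},
\qquad
C:=\sum_{i=1}^p\Bigl(2\kappa_i\sigma t_i+\tfrac92L_i^0t_i^2\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoch}.

\paragraph{Recovering the original rate.}
The main text of \cite{gluon} leaves $t_i$ unspecified, and its Appendix~D.2
sets $t_i=1/(12L_i^1)$. For this choice $\theta=3/8<1/2$, so
\begin{equation}\label{eq:recover}
\min_{0\le k<K}\sum_{i=1}^p\frac{\E g_i^k}{12L_i^1}
\le\frac{2\Delta^0}{K^{1/4}}+\frac{1+\log K}{K^{1/4}}
\sum_{i=1}^p\left[\frac{\kappa_i\sigma}{3L_i^1}+\frac{L_i^0}{16(L_i^1)^2}\right].
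\end{equation}
When $\kappa_i=1$, this is Theorem~2 of \cite{gluon} with smaller constants. If
all $L_i^1=0$, then $\theta=0$ and any $t_i>0$ are allowed. This recovers, in the
same sense, the other case treated in that appendix.

\paragraph{The factor $\kappa_i$ cannot be dropped.}
In \cite{gluon} the bound is asserted for arbitrary norms with no $\kappa_i$.
The proof there uses orthogonality of martingale differences to add their
squared \emph{dual} norms, a step that needs an inner-product norm. The
statement itself fails for \alg{Muon}.

\begin{proposition}\label{prop:lower}
Let $d$ be even, let $p=1$, and give $\R^{d\times d}$ the spectral norm. There
is a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}, with
$L_1^0=L_1^1=1$, $\sigma=4$ and $\Delta^0=\log2$, that has the following
property. For every $t_1>0$, every run of \alg{Gluon} with the
schedule~\eqref{eq:schedule} satisfies
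\[
g_1^k\ge\frac12\qquad\text{for all }
0\le k<K_d:=\left\lfloor\frac{d^2}{4\log^2(2d)}\right\rfloor .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. At $K=K_d$ the left side of
\eqref{eq:recover} is at least $1/24$. Without $\kappa_1$, the right side would
tend to zero as $d\to\infty$, even with additional constant or logarithmic
factors. More precisely, any valid factor in front of $\sigma$ must be at least
$K_d^{1/4}$, and hence $\sqrt d$, up to constants and logarithms. Our factor is
$\kappa_1=\sqrt d$.

That nuclear-norm noise forces a dependence on dimension is known: H\"ubler,
Pethick and Sra \cite{hps} and Zhang and Lin \cite{lin} prove oracle lower
bounds for broad classes of methods. Our example uses a related kind of sparse
noise and checks the phenomenon directly for the algorithm at hand.

\section{Conclusion and future work}

Both main guarantees for \alg{Gluon} reduce to a lower bound on the decrease in
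one iteration that is affine in the current gradient norms. The deterministic
theorem is recovered exactly. The stochastic theorem is recovered with better
numerical constants and with the norm factor it requires. We have treated exact
LMOs only, and we do not address adaptive radii under bounded variance, a
question raised in \cite{gluon}.

\appendix

\section{Auxiliary lemma}

Both theorems start from the standard descent inequality.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:smooth}, every step of \alg{Gluon} satisfies
\[
f(X^k)-f(X^{k+1})\ge\sum_{i=1}^p
\Bigl[t_i^k\,(g_i^k-2e_i^k)-\tfrac12\ell_i^k\,(t_i^k)^2\Bigr].
\]
\end{lemma}

\begin{proof}
Let $D=X^{k+1}-X^k$. The LMO gives $\|D_i\|_{(i)}\le t_i^k$ and
$\langle M_i^k,D_i\rangle=-t_i^k\|M_i^k\|_{(i)\star}\le-t_i^k(g_i^k-e_i^k)$.
For $\tau\in[0,1]$, Assumption~\ref{as:smooth} puts $\nabla_if(X^k+\tau D)$
within dual distance $e_i^k+\tau\ell_i^kt_i^k$ of $M_i^k$. Hence
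\[
\langle\nabla_if(X^k+\tau D),D_i\rangle
\le-t_i^k(g_i^k-2e_i^k)+\tau\ell_i^k(t_i^k)^2 .
\]
Sum over $i$ and integrate over $\tau\in[0,1]$.
\end{proof}

\section{Remarks on the theoretical results}

\paragraph{Note on smoothness.}
Read globally, Assumption~\ref{as:smooth} makes $\nabla_if$ a function of $X_i$
alone, so that $f$ is separable across layers. Our proofs do not exploit this.
They use the assumption only with $X=X^k$, and with $Y$ either equal to
$X^{k-1}$ or on the segment $[X^k,X^{k+1}]$. A local version therefore suffices,
as it does in \cite{gluon}.

\paragraph{Note on expectations.}
Under \eqref{eq:schedule}, each $X^k$ lies in a deterministic bounded set. Thus
$f(X^k)$ and $g_i^k$ are bounded random variables, and all expectations below
are finite.

\section{Deterministic case}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $W^k=\sum_iw_ig_i^k$ and $\lambda=\varepsilon/(A+B\varepsilon)$. In
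Lemma~\ref{lem:step} we have $e_i^k=0$, and $t_i^k$ maximizes
$t\mapsto tg_i^k-\frac12\ell_i^kt^2$. The lower bound therefore remains valid
with $\lambda w_i$ in place of $t_i^k$, which gives
\[
f(X^k)-f(X^{k+1})\ge\lambda W^k-\tfrac12\lambda^2\,(A+BW^k).
\]
Since $\lambda B\le1$, the right side is strictly increasing in $W^k$. It equals
$\lambda\varepsilon/2$ at $W^k=\varepsilon$. So if $W^k>\varepsilon$ for all
$k<K$, then $\Delta^0>K\lambda\varepsilon/2$, that is,
$K<2\Delta^0(A+B\varepsilon)/\varepsilon^2$.
\end{proof}

\section{Stochastic case}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

Write $r_k=(k+1)^{-1/4}$, so that $\beta^k=1-r_k^2$ and $t_i^k=t_ir_k^3$.

\begin{lemma}\label{lem:track}
In the setting of Theorem~\ref{thm:stoch},
$\ \E e_i^k\le r_k\bigl(\kappa_i\sigma+2t_i\,\E\ell_i^k\bigr)$ for all $i$ and
$k$.
\end{lemma}

\begin{proof}
Fix a layer $i$, and let $G^k=\nabla_if(X^k)$ and
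$N^k=\nabla_if_{\xi^k}(X^k)-G^k$. From now on we omit the index $i$. The momentum
update gives $M^k-G^k=Z^k+R^k$, where the noise $Z^k$ and the drift $R^k$ are
defined by $Z^0=N^0$, $R^0=0$ and
\[
Z^k=\beta^kZ^{k-1}+r_k^2N^k,\qquad R^k=\beta^k(R^{k-1}+G^{k-1}-G^k).
\]
By \eqref{eq:kappa} and Jensen's inequality, it is enough to show that
\begin{equation}\label{eq:induction}
\E|Z^k|^2\le\sigma^2r_k^2
\qquad\text{and}\qquad
\|R^k\|_\star\le2t\,r_k\,\ell^k .
\end{equation}
We have $\E|N^k|^2\le\sigma^2$ by \eqref{eq:kappa} and
Assumption~\ref{as:noise}, so both claims hold for $k=0$. Let $k\ge1$, assume
them for $k-1$, and abbreviate $\beta=\beta^k$, $r=r_k$ and $s=r_{k-1}$. Then
$r\le s\le1$ and
\begin{equation}\label{eq:scalar}
\beta\,(s^2+s^4)=r^2\,\frac{(\sqrt{k+1}-1)(\sqrt k+1)}{k}\le r^2,
\end{equation}
because $(\sqrt{k+1}-1)(\sqrt{k+1}+1)=k$. In particular, $\beta s^2\le r^2$ and
$\beta(s+s^3)\le r^2/s\le r$.

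\emph{Noise.} Given $\xi^0,\dots,\xi^{k-1}$, the matrix $Z^{k-1}$ is fixed and
$N^k$ has mean zero. The cross term in $|Z^k|^2$ thus has mean zero, and
\[
\E|Z^k|^2\le\sigma^2\bigl((\beta s)^2+r^4\bigr)
\le\sigma^2(\beta r^2+r^4)=\sigma^2r^2 .
\]

\emph{Drift.} Let $\delta=\|G^k-G^{k-1}\|_\star$. The triangle inequality gives
$\ell^{k-1}\le\ell^k+L^1\delta$. The condition $\theta<1$ gives $2tsL^1\le1$.
Assumption~\ref{as:smooth} with $X=X^k$ and $Y=X^{k-1}$ gives
$\delta\le ts^3\ell^k$. Using these three facts in turn,
\[
\|R^k\|_\star\le\beta\bigl(2ts(\ell^k+L^1\delta)+\delta\bigr)
\le\beta\,(2ts\,\ell^k+2\delta)
\le2t\,\ell^k\,\beta(s+s^3)\le2t\,r\,\ell^k .
\]
This proves \eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Take expectations in Lemma~\ref{lem:step} and apply Lemma~\ref{lem:track}. Since
$r_k^6\le r_k^4\le r_k^3$ and $\ell_i^k=L_i^0+L_i^1g_i^k$,
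\begin{align*}
\E\bigl[f(X^k)-f(X^{k+1})\bigr]
&\ge\sum_{i=1}^p\Bigl[r_k^3\,t_i\,\E g_i^k
   -r_k^4\Bigl(2\kappa_i\sigma t_i+\tfrac92t_i^2\,\E\ell_i^k\Bigr)\Bigr]\\
&\ge(1-\theta)\,r_k^3\sum_{i=1}^pt_i\,\E g_i^k-\frac{C}{k+1}.
\end{align*}
Sum over $k<K$, using $r_k^3\ge K^{-3/4}$ and
$\sum_{k<K}\frac1{k+1}\le1+\log K$. This yields
\[
(1-\theta)K^{-3/4}\sum_{k=0}^{K-1}\sum_{i=1}^pt_i\,\E g_i^k
\le\Delta^0+C(1+\log K).
\]
Divide by $(1-\theta)K^{1/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $h(x)=\log(1+\exp x)$, so that $0<h'<1$ and $0<h''\le1/4$. Take $X^0=0$, let
$\xi$ be uniform on $\{1,\dots,d\}$, and set
\[
f(X)=h\Bigl(\frac{\tr X}{d}\Bigr),\qquad
f_\xi(X)=f(X)+2X_{\xi\xi}-\frac{2\tr X}{d}.
\]
Then $\Delta^0=\log2$, and $\nabla f(X)=h'(\tr X/d)\,I/d$ has nuclear norm
$h'(\tr X/d)$. Since $|\tr X|/d$ is at most the spectral norm of $X$,
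Assumption~\ref{as:smooth} holds with $L_1^0=L_1^1=1$. Let $E_{jj}$ be the $j$th
diagonal matrix unit. The noise $2(E_{\xi\xi}-I/d)$ has mean zero and nuclear
norm at most $4$, so Assumption~\ref{as:noise} holds with $\sigma=4$. As $h'$ is
increasing and $h'(0)=1/2$, it remains to show that $\tr X^{k+1}\ge\tr X^k$ for
$k<K_d$.

Each stochastic gradient is diagonal, with $j$th diagonal entry less than
$-1/d+2\cdot\mathbf 1\{\xi=j\}$. Since $\beta^0=0$, the momentum $M^k$ is a
convex combination of these gradients. The samples preceding the latest $d/2$,
if there are any, have total weight
\[
\prod_{q=k-d/2+1}^{k}\beta^q
\le\exp\Bigl(-\frac{d}{2\sqrt{K_d}}\Bigr)\le\frac1{2d}.
\]
Hence $M^k_{jj}<0$ for every index $j$ absent from the latest $d/2$ samples.
There are at least $d/2$ such indices.

The step $D=X^{k+1}-X^k$ minimizes $\sum_jM^k_{jj}D_{jj}$ over the spectral ball
of radius $t_1^k$. Every matrix in this ball has $|D_{jj}|\le t_1^k$, and the
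value $-t_1^k\sum_j|M^k_{jj}|$ is attained by a diagonal one. So every minimizer
has $D_{jj}=t_1^k$ whenever $M^k_{jj}<0$. At least half of the diagonal entries
of $D$ therefore equal $t_1^k$, and the others are at least $-t_1^k$. Thus
$\tr D\ge0$.
\end{proof}

\end{document}
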